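# On the Complete Reconstruction of Training Data from Example-Based Explanations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Example-based explanations justify a prediction by releasing the training point that influenced it most. For logistic regression with $n$ features, Shokri, Strobel and Zick gave an attack whose guarantee covers at most $n$ training points. We show that the number of features is no barrier. For any training algorithm, a quantitative form of their independence condition lets an attacker reveal *every* training point, with a query bound whose exponent is optimal up to a constant factor. Under ridge-regularized training, the revealed points also determine points that no explanation shows. As a result, a random training set of size $m\le e^{cn}$ can be reconstructed exactly and entirely from $\mathrm{poly}(m)$ queries, and this range is optimal up to the constant $c$. All but an arbitrarily small constant fraction of the points are found in polynomial time.

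## 1 Introduction

A natural way to explain an automated decision is to show the training records behind it (Koh and Liang 2017). Every such explanation discloses somebody's data. One might still hope that the damage is contained, because a few atypical records tend to be returned again and again.

Shokri, Strobel and Zick (2021) showed that an adaptive attacker can get past these records. They consider logistic regression whose leave-one-out weight vectors are $d$-wise linearly independent, and independent of the model's own weights. Their attack reveals $d$ points, using on the order of $nd$ queries. It confines its queries to a subspace where the points found so far have no influence. Each point costs one dimension, so the guarantee stops at $n$ points, whereas the size $m$ of a training set is usually far larger. This leaves a basic question: **does the number of features limit how much of the training set can be extracted?**

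**Our Contributions.** We show that it does not, using the same query interface. Our first results hold for **any training algorithm**.

- Under the earlier hypothesis, $d(d-1)+1$ queries reveal $d$ points, whatever $n$ is. This is optimal within a factor of two (Theorem 1).
- If $d$-wise independence holds with a relative margin $\gamma\ge\sqrt{80/d}$, then $mn\,(2m/d)^{O(1/\gamma^2)}$ queries reveal **all $m$ points** (Theorem 2). The exponent and the condition on $\gamma$ are both optimal up to constant factors (Theorem 3).

We then turn to **ridge-regularized training**.

- For almost every dataset, the leave-one-out models of more than half of the points **determine all other points** (Theorem 4). This threshold is sharp for models without an intercept. With an intercept, about three quarters suffice.
- For subgaussian features, arbitrary labels and $n\le m\le e^{cn}$, an attacker **recovers the entire training set** from $mn\,((m/n)\ln m)^{O(1)}$ queries (Theorem 6). For $m=O(n)$, this is within a polylogarithmic factor of what the earlier attack spends on $n$ points. For $m\ge e^{Cn}$, complete recovery can be impossible (Theorem 7).

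Like the earlier theorem, our results assume exact real-valued answers. The attacks that reveal points take polynomial time per query. The step that recovers the unrevealed points needs no further queries, but we do not claim that it is computationally efficient.

## 2 Background and Preliminaries

### 2.1 Example-Based Explanations

The training set consists of distinct points $x_1,\dots,x_m\in\mathbb R^n$ with labels $\ell_i\in\{\pm1\}$. Let $\sigma(t)=1/(1+e^{-t})$ and $\bar y=(y,1)$. A parameter $\theta=(w,b)$ defines the model $f_\theta(y)=\sigma(\theta\cdot\bar y)$.

The training algorithm outputs $\theta$ on the full set, and $\theta_i=(w_i,b_i)$ when point $i$ is left out. We write $\delta_i=\theta_i-\theta$. The *influence* of point $i$ on $y$ is
$$I_y(i)=f_\theta(y)-f_{\theta_i}(y).$$

A query $y\in\mathbb R^n$ returns $f_\theta(y)$, the labeled point $i$ that maximizes $|I_y(i)|$, and the value $I_y(i)$. We say that $i$ is *revealed*. Ties are broken in a fixed order, and no point is returned if all influences vanish. Our attacks apply unchanged if the top $k$ points are released.

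By inverting $\sigma$, the attacker obtains $\theta\cdot\bar y$ and $\delta_i\cdot\bar y$. In particular, $n+1$ queries determine $\theta$, as in Tramèr et al. (2016). To *query a vector* $v\in\mathbb R^{n+1}$ with $v_{n+1}\neq0$ means to query the $y$ with $\bar y=v/v_{n+1}$.

We use the hypothesis of Shokri et al. in the following form:

**(H)** $d\le m$, and any $d$ of the vectors $w_i-w$ are linearly independent.

It holds whenever any $d$ of the $w_i$, together with $w$, are independent. Independence of each $w_i$ from $w$ separately would not be enough for their theorem: if $\delta_2=\delta_1/2$, point 2 is never revealed.

### 2.2 Standard Training

For a model *with intercept*, put $u_i=\ell_i(x_i,1)$. For a model *without intercept*, put $u_i=\ell_ix_i$, fix $b=0$, and treat parameters as vectors in $\mathbb R^n$. Under *standard training*, $\theta$ minimizes
$$F(\vartheta)=\sum_{i=1}^m\varphi(u_i\cdot\vartheta)+\frac\lambda2\|\vartheta\|^2,\qquad \varphi(t)=\ln(1+e^{-t}),\quad\lambda>0,$$
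and $\theta_i$ minimizes the function $F_i$ obtained by dropping the $i$-th summand. We have $\varphi'(t)=-\sigma(-t)$, $0<\varphi''\le1/4$ and $|\varphi'''|\le1$. The attacker knows $m$ and $\lambda$.

To *recover* point $i$ is to output $u_i$. With an intercept, this gives $(x_i,\ell_i)$. Without one, it gives the pair up to a common sign, which has no effect on training.

### 2.3 Random Matrices

We use two known results. Throughout, $c$ and $C$ denote positive constants that may change from line to line.

**Fact A** (Vershynin 2018, Theorem 4.6.1). Let an $N\times k$ matrix have independent entries with mean 0, variance 1 and subgaussian norm at most $\kappa$. With probability at least $1-2e^{-t^2}$, its singular values are within $C_\kappa(\sqrt k+t)$ of $\sqrt N$.

**Fact B** (Gluskin 1989; see Guédon et al. 2019, Theorem 1.1). Let $g_1,\dots,g_N$ be independent standard Gaussian vectors in $\mathbb R^n$, with $N\ge Cn$. With probability at least $1-2e^{-c\sqrt{Nn}}$, every $y$ satisfies $\max_i|g_i\cdot y|\ge c\sqrt{\ln(eN/n)}\,\|y\|$.

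## 3 Dataset Reconstruction for Arbitrary Training Algorithms

In this section the training algorithm is unrestricted and unknown to the attacker. An instance is therefore any choice of $\theta,\theta_1,\dots,\theta_m$.

### 3.1 Revealing the first $d$ points

We begin by running the subspace reduction of Shokri et al. inside a uniformly random $d$-dimensional subspace $V\subseteq\mathbb R^{n+1}$, keeping every answer. Let $V_i$ be the span of the queried vectors that returned $i$, so that $\delta_i$ is known on $V_i$. The attacker maintains a set $B$, initially empty, and the subspace
$$W=\{v\in V:\delta_i\cdot v=0\text{ for all }i\in B\}.$$
If a revealed point $i\notin B$ has $W\subseteq V_i$, the attacker adds it to $B$. Otherwise it queries a standard Gaussian vector in $W$.

**Theorem 1.** *Suppose that the $\delta_i$ span a space of dimension at least $d$, and that no $d-1$ of them have $e_{n+1}$ in their span. Both conditions follow from (H). With probability 1, the attack reveals $d$ points within $d(d-1)+1$ queries.*

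*Conversely, let $2\le d\le n$. For every attack with fewer than $d(d+1)/2$ queries, there is an instance satisfying (H) on which it reveals $d$ points with probability at most $0.01$.*

*Proof.* For a fixed subspace $E$, almost surely $\dim(V\cap E^\perp)=\max(d-\dim E,0)$. Hence no nonzero vector of $V$ is orthogonal to all $\delta_i$, and $W\not\subseteq e_{n+1}^\perp$ as long as $|B|<d$. Each query is thus almost surely valid and returns some $j\notin B$. Since $W\not\subseteq V_j$, it almost surely increases $\dim V_j$. No point is returned more than $d$ times, which gives the upper bound.

For the converse, fix $\theta$, and let $m=d$ and $q=d(d+1)/2-1$. Take $\delta_1,\dots,\delta_{d-1}$ and $\delta_d/\epsilon$ to be independent standard Gaussian vectors. Then (H) holds almost surely. Run the attack with point $d$ ignored. We show that almost surely none of its first $q$ queries is orthogonal to all of $\delta_1,\dots,\delta_{d-1}$. The probability that point $d$ wins one of these queries then tends to 0 with $\epsilon$, and averaging yields the instance.

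There are finitely many possible sequences of returned indices. So we may fix such a sequence in advance, and answer each query with the prescribed point and its true influence. Given the past, $\delta_i\cdot v$ is then a nondegenerate Gaussian whenever $v\notin V_i$. For $B\subseteq[d-1]$ put
$$N_B=\bigcap_{i\in B}(V_i\cap\delta_i^\perp),\qquad N_\emptyset=\mathbb R^{n+1}.$$
These spaces only grow. Almost surely, a query orthogonal to $\delta_1,\dots,\delta_{d-1}$ already lies in $N_{[d-1]}$ when it is made.

Let $B\neq\emptyset$, and consider the step at which $\dim N_B$ first reaches $s\ge1$. It returns some $i\in B$ and enlarges $Y=V_i\cap N_{B\setminus\{i\}}$. The new $Y$ is determined before the answer arrives, and it contains a vector outside the old $V_i$. So almost surely $\delta_i$ does not vanish on $Y$. As $N_B=Y\cap\delta_i^\perp$, both $V_i$ and $N_{B\setminus\{i\}}$ have dimension at least $s+1$.

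Iterating from $B=[d-1]$ and $s=1$ shows that $N_{[d-1]}\ne\{0\}$ forces $\sum_i\dim V_i\ge2+\dots+d=q$. This requires $q$ earlier queries. ∎

### 3.2 Revealing all points by capping the influence of known points

A known point need not have zero influence. It only has to lose to a new point. We therefore spend a dimension on a known point only when its influence reaches a threshold. Few points ever do, so fewer than $d$ dimensions control all of them.

Fix $1\le d\le\min(m,n)$, and let $L>0$ satisfy
$$\Big\|\sum_i\alpha_i\delta_i\Big\|\le L\|\alpha\|\quad\text{for all $\alpha\in\mathbb R^m$ with at most $d$ nonzero entries.}\tag{1}$$
Call point $i$ *$(d,\gamma)$-independent* if, for every $T\subseteq[m]\setminus\{i\}$ with $|T|<d$,
$$\operatorname{dist}\big(\theta_i,\ \operatorname{span}(\{\theta\}\cup\{\theta_j:j\in T\})\big)\ge\gamma L.$$
This is $d$-wise independence with a margin. Replacing $\theta_i,\theta_j$ by $\delta_i,\delta_j$ does not change the distance, so necessarily $\gamma\le1$.

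Algorithm 1 is given $m$, $d$ and $L$. Its inner loop is the edge walk of Lovett and Meka (2015).

> **Algorithm 1.** Learn $\theta$. Set $S=\emptyset$ and $\tau=\sqrt{8\ln(2em/d)}$. Repeat the following round.
>
> 1. Set $v^0=0$. For $t=1,\dots,n$:
>    - let $T_t=\{j\in S:|\delta_j\cdot v^{t-1}|\ge\tau L\}$;
>    - let $P_t$ project onto the orthogonal complement of $\{\theta\}\cup\{\delta_j:j\in T_t\}$;
>    - set $v^t=v^{t-1}+n^{-1/2}P_tg_t$, with a fresh standard Gaussian $g_t\in\mathbb R^{n+1}$.
> 2. Put $v=v^n$, $\bar y^0=v/v_{n+1}$ and $\Gamma=\sigma(3\tau L/|v_{n+1}|)-\sigma(2\tau L/|v_{n+1}|)$. Query a uniformly random point within distance $\Gamma/(2\|\theta\|+L)$ of $y^0$.
> 3. If the returned point $i$ has now appeared in $n+1$ rounds, solve for $\delta_i$ and add $i$ to $S$.

**Theorem 2.** *Suppose that the decision boundary $\{y:\theta\cdot\bar y=0\}$ is nonempty, that (1) holds, and that $d\ge80/\gamma^2$. With probability at least $1-e^{-mn}$, after*
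$$\big\lceil 8m(n+1)\,(2em/d)^{128/\gamma^2}\big\rceil$$
*rounds, Algorithm 1 has revealed every $(d,\gamma)$-independent point $i$ and computed its $\theta_i$.*

*Proof.* We first check that the algorithm is well defined. Since $T_1=\emptyset$ and the boundary is nonempty, $P_1e_{n+1}\ne0$. For each of the finitely many possible sequences of projections, the last coordinate of $\sum_tP_tg_t$ is thus a nondegenerate Gaussian. So $v_{n+1}\neq0$ almost surely. Each query has a density given the past, so any $n+1$ of the vectors $\bar y$ are almost surely independent, as Step 3 requires.

Consider a round that starts with some $(d,\gamma)$-independent point $i\notin S$. Let $\mathcal E$ be the event that
$$\delta_i\cdot v\ge3\tau L\quad\text{and}\quad|\delta_j\cdot v|\le2\tau L\ \text{ for all }j\in S.$$
As $\theta\cdot v=0$, every $j$ has $|I_{y^0}(j)|=\sigma(|\delta_j\cdot v|/|v_{n+1}|)-1/2$. Influences are Lipschitz in $y$ with constant $(2\|\theta\|+L)/4$, so the perturbation in Step 2 changes each by at most $\Gamma/4$. On $\mathcal E$, the query therefore returns a point outside $S$. We bound $\Pr(\mathcal E)$ in three steps.

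*(a) Few points reach the threshold.* Once $j\in T_t$, the value $\delta_j\cdot v^t$ stops changing. If $|T_n|\ge d$, then some signed sum $z$ of $d$ of the $\delta_j$ has $z\cdot v\ge d\tau L$. By (1), $\|z\|^2\le dL^2$. Successive conditioning gives $\mathbb Ee^{s\,z\cdot v}\le e^{s^2\|z\|^2/2}$ for fixed $z$ and $s$. There are at most $(2em/d)^d=e^{d\tau^2/8}$ signed sums, so
$$\Pr(|T_n|\ge d)\le e^{d\tau^2/8}e^{-d\tau^2/2}\le e^{-d\tau^2/4}.$$

*(b) No known point overshoots.* For $j\in S$, the inequality $|\delta_j\cdot v|>2\tau L$ requires a single step that changes $\delta_j\cdot v^t$ by more than $\tau L$. The probability of such a step is at most $2mne^{-n\tau^2/2}\le e^{-d\tau^2/4}$. Here we used $2m\le e^{d\tau^2/8}$, $n\le e^{n\tau^2/8}$ and $d\le n$.

*(c) Point $i$ keeps moving.* Write $\delta_i\cdot P_tg_t=Ls_t\zeta_t$, where $s_t=\|P_t\delta_i\|/L\le1$ and $\zeta_t$ is standard normal given the past. On the event $|T_n|<d$, all $s_t$ are at least $\gamma$. On that event, $\delta_i\cdot v/L$ equals
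$$Y=n^{-1/2}\sum_t\max(s_t,\gamma)\,\zeta_t.$$
Let $a=4\tau/\gamma$, and let $Q$ be the measure with density $Z=\exp(an^{-1/2}\sum_t\zeta_t-a^2/2)$. Under $Q$, each $\zeta_t-a/\sqrt n$ is standard normal given the past. Thus $Y$ is at least $4\tau$ plus a centered variable of variance at most 1, and Chebyshev's inequality gives $Q(Y\ge3\tau)\ge3/4$. Since $\mathbb EZ^2=e^{a^2}$, the Cauchy–Schwarz inequality gives $\Pr(Y\ge3\tau)\ge\frac9{16}e^{-a^2}$.

Combining these steps with $d\ge80/\gamma^2$, we get
$$\Pr(\mathcal E)\ge\tfrac9{16}e^{-16\tau^2/\gamma^2}-2e^{-20\tau^2/\gamma^2}\ge\tfrac12(2em/d)^{-128/\gamma^2}.$$

Call a round successful if it returns a point outside $S$, or if $S$ already contains all $(d,\gamma)$-independent points. Then $m(n+1)$ successes suffice. The number of successes dominates a binomial variable with mean at least $4m(n+1)$, and the Chernoff bound finishes the proof. ∎

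### 3.3 Bounds on what any attack can reveal

The margin in Theorem 2 cannot be dropped, and the exponent has the right order.

**Theorem 3.** *There are absolute constants $c,C$ with the following property. Let $m\ge Cd$ and $0<\gamma\le1/4$. There is a dimension $n=\Theta(d\ln(m/d))$ such that every attack with at most $\frac1{10}(m/d)^{c/\gamma^2}$ queries misses a point with probability at least $3/4$, on some instance in which all points are $(d,\gamma)$-independent. If $d\le c/\gamma^2$, no query reveals that point.*

*Proof.* Let $n=\lceil C_1d\ln(m/d)\rceil$, and draw independent standard Gaussians $g_1,\dots,g_m\in\mathbb R^n$. Put $\theta=0$, $\theta_i=(g_i,0)$ for $i<m$, and $\theta_m=(4\gamma g_m,0)$. Take $C_1$ large, and then $C$ so large that $(m-1)/n\ge\sqrt{m/d}$ and Fact B applies. By Facts A and B and a union bound, both of the following hold with probability at least $0.8$:

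1. Any $d$ of the $g_i$ form a matrix with singular values in $[\sqrt n/2,2\sqrt n]$.
2. For all $y$, we have $\max_{i<m}|g_i\cdot y|\ge c_1\sqrt{\ln(m/d)}\,\|y\|$.

By the first property, all points are $(d,\gamma)$-independent with $L=2\sqrt n$. By the second, a query $y$ reveals point $m$ only if $y\neq0$ and
$$4\gamma|g_m\cdot y|\ge c_1\sqrt{\ln(m/d)}\,\|y\|.\tag{2}$$

Run the attack with point $m$ ignored. Its queries are independent of $g_m$, so each nonzero query satisfies (2) with probability at most $2(m/d)^{-c/\gamma^2}$. Conditioned on the two properties, the attack reveals point $m$ with probability at most $0.2/0.8$. Averaging gives the instance.

Finally, $\|g_m\|\le2\sqrt n$, so (2) is impossible when $\gamma^2d$ is below a small constant. ∎

## 4 Recovering Points That Are Never Revealed

Under standard training, a point that stays out of every explanation still affects the leave-one-out models of the other points. Suppose the attacker holds $(x_j,\ell_j,\theta_j)$ for all $j\in S$. Let $U=(u_i)_{i\notin S}$ list the $h=m-|S|\ge1$ hidden points.

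A *candidate* is any list $U'$ of $h$ vectors $u$ that arise from labeled points. Define
$$G_{U'}(\vartheta)=\sum_{u\in U'}\sigma(-u\cdot\vartheta)\,u.$$
For $j\in S$, the condition $\nabla F_j(\theta_j)=0$ reads
$$G_U(\theta_j)=\lambda\theta_j-\sum_{i\in S\setminus\{j\}}\sigma(-u_i\cdot\theta_j)\,u_i,$$
so the attacker knows $G_U(\theta_j)$.

Our *decoder* picks a set $K=J\cup\{j^*\}\subseteq S$ with $|J|=h$ and $j^*\notin J$. With an intercept, it first sets aside one point of each label present in $S$, and picks $K$ from the rest.

Call a candidate *regular* if the first $n$ coordinates of the vectors $G_{U'}(\theta_j)$, $j\in J$, have an invertible Jacobian with respect to the $nh$ features of $U'$. The $\theta_j$ are held fixed in this derivative. The decoder outputs a regular candidate with $G_{U'}(\theta_j)=G_U(\theta_j)$ for all $j\in K$.

**Theorem 4.** *Let $n\ge2$ and $\lambda>0$. For all datasets outside a Lebesgue null subset of $(\mathbb R^n)^m$, all labels and all sets $S$, the decoder recovers every hidden point, provided that*
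$$|S|>m/2\ \text{ without intercept},\qquad|S|\ge(3m+5)/4\ \text{ with intercept}.$$
*Conversely, without intercept and for fixed $S$ with $|S|\le m/2-1$, every measurable rule that is given $\theta$ and $(x_j,\ell_j,\theta_j)_{j\in S}$ fails on almost every dataset.*

*Proof.* There are finitely many choices of the labels, $S$, $J$ and $j^*$, so we may fix them. The size conditions say that $|S|\ge h+1$ and $|S|\ge3h+5$, respectively. We show that three statements hold for almost every dataset:

- **(a)** $U$ is regular.
- **(b)** The derivative of $(\theta_j)_{j\in K}$ with respect to $(x_i)_{i\in S}$ is onto.
- **(c)** If $G_{U'}=G_U$ as functions, then $U'$ is a reordering of $U$.

*These statements suffice.* Regard $U$ and $(\theta_j)_{j\in K}$ as free variables. Let $\mathcal B$ be the set of values for which the decoder can output something other than a reordering of $U$. It is a projection of a locally closed set, and hence measurable.

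Fix a $U$ satisfying (c), and fix $(\theta_j)_{j\in J}$. By the inverse function theorem, the regular candidates that satisfy the equations for $J$ are isolated, so there are countably many. For each one that is not a reordering of $U$, the function $G_{U'}-G_U$ is analytic and nonzero. It therefore vanishes only on a null set of values of $\theta_{j^*}$. By Fubini's theorem, $\mathcal B$ is null.

By (b), the map from datasets to $(U,(\theta_j)_{j\in K})$ is a submersion almost everywhere, so the preimage of $\mathcal B$ is null too. By (a), the decoder has a valid output, and that output is correct.

*Proof of (c).* We have $\sigma(-t)=\frac12-\frac12\tanh(t/2)$, and all odd Taylor coefficients of $\tanh$ are nonzero. Expanding $\vartheta\cdot G_U(s\vartheta)$ in $s$ therefore yields $\sum_{u\in U}(u\cdot\vartheta)^{2k}$ for every $k\ge1$. So $U$ and $U'$ give the same multiset $\{(u\cdot\vartheta)^2\}$ for each $\vartheta$.

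One matching of $U$ with $U'$ works on a set of $\vartheta$ of positive measure, and hence for all $\vartheta$. Thus $U'$ arises from $U$ by reordering and changing signs. Since $G_{U'}(0)=G_U(0)$, the vectors whose signs change sum to zero. For almost every $U$, no nonempty subset does.

*Proof of (a) and (b).* By the implicit function theorem, each $\theta_j$ is real analytic on all of $(\mathbb R^n)^m$. Each statement asks that some analytic minor be nonzero. It thus suffices to give one dataset for each, and repeated points are allowed.

With an intercept, let $K'=K$. Call the points that were set aside *spares*, and choose $2h+2$ further points of $S\setminus K$ as *controls*. Without an intercept, let $K'=J$, let $j^*$ be the spare, and use no controls. The *base* is $S$ without the controls.

Give the base points features $x_i=\epsilon\xi_i$. The spares let us choose $\xi_j$ freely for $j\in K'$, while keeping $\sum_i\ell_i\xi_i=0$ within each label class of the base. Without an intercept, we only keep the sum over the whole base at zero.

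Let $\theta^0_j=(w_j^0,b_j^0)$ be the leave-one-out parameters of the base alone. As $\epsilon\to0$, they tend to $(0,b_j^*)$. Here $b^*_j$ depends only on the labels and $\lambda$, and is 0 without an intercept. Stationarity gives
$$\frac{\lambda w_j^0}\epsilon=\sum_{i\ne j}\sigma(-u_i\cdot\theta_j^0)\,\ell_i\xi_i\ \longrightarrow\ -\sigma(-\ell_jb_j^*)\,\ell_j\xi_j .$$
Pick distinct unit vectors $a_j\in\mathbb R^n$, $j\in K'$, with $a_j\cdot e_1>1/2$. Choose the $\xi_j$ so that $w_j^0/\epsilon\to2e_1-a_j$. For a small fixed $\epsilon$, we then have
$$0<a_k\cdot w_k^0<a_k\cdot w_j^0\qquad(k\in K',\ j\in K'\setminus\{k\}).\tag{3}$$

Now place the other points far away. Write $z=\ell x$, and let $R\to\infty$. To each $k\in J$, attach one hidden point with $z=Ra_k$. With an intercept, also attach two controls to each $k\in K$, with $z=Ra_k$ and $z=2Ra_k$. By (3), these points contribute $O(Re^{-cR})$ to the gradient at $\theta_j^0$, for $j\in K'$. Strong convexity gives $\theta_j=\theta_j^0+O(Re^{-cR})$.

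Consider a far point $u$ attached to $k$, and let $t_j=u\cdot\theta_j$. With $\theta_j$ fixed, the derivative of $\sigma(-u\cdot\theta_j)u$ with respect to $z$ is
$$D_j=\sigma(-t_j)\big(E-\sigma(t_j)\,u\,w_j^\top\big),$$
where $E$ is the inclusion of $\mathbb R^n$ in the parameter space. Multiply all these blocks on the right by
$$\sigma(-t_k)^{-1}\big(I-\sigma(t_k)zw_k^\top\big)^{-1}.$$
The inverse matrix exists and stays bounded, by (3) and the Sherman–Morrison formula. By (3), the blocks with $j\ne k$ become exponentially small in $R$. The block with $j=k$ becomes $I$ without an intercept. With an intercept, it becomes
$$\begin{pmatrix}I\\ \eta\,w_k^\top\end{pmatrix},\qquad\eta=\frac{\ell\,\sigma(t_k)}{\sigma(t_k)\,z\cdot w_k-1}\sim\frac{\ell}{z\cdot w_k}.$$
After these invertible column operations, the Jacobian in (a) tends to the identity. This proves (a).

For (b) with an intercept, the derivative of $\theta_j$ with respect to a control is $\nabla^2F_j(\theta_j)^{-1}D_j$. The Hessian factors do not affect the rank. The two controls of $k$ give the diagonal block
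$$\begin{pmatrix}I&I\\ \eta\,w_k^\top&\eta'w_k^\top\end{pmatrix},\qquad|\eta-\eta'|\ge c/R.$$
It has a right inverse of norm $O(R)$, and all other blocks are exponentially small. So the derivative is onto for large $R$.

For (b) without an intercept, take all $x_i=0$. There $\partial\theta_j/\partial u_i$ equals $I/(2\lambda)$ for $i\ne j$ and 0 for $i=j$. The $K\times K$ matrix $\mathbf 1\mathbf 1^\top-I$ is invertible because $|K|\ge2$, which proves (b).

*The converse.* The observed features and parameters form an analytic map from $\mathbb R^{nm}$ to a space of dimension $n(2|S|+1)<nm$. Off a closed null set, this map has constant rank below $nm$, so it is locally a coordinate projection with fibers of positive dimension. The datasets on which a rule succeeds meet each fiber in a finite set. By Fubini's theorem, they form a null set. ∎

## 5 Privacy Analysis of Standard Training on Random Data

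Call a distribution of labeled points *$\kappa$-spread* if $x=Mz$, where

- $M$ is an $n\times n$ matrix with singular values in $[1/\kappa,\kappa]$, and
- the coordinates of $z$ are independent, with densities, mean 0, variance 1 and subgaussian norm at most $\kappa$.

The label may depend on $x$ in any way. The attacker knows $\kappa$, but not the distribution.

We draw $m\ge n$ independent points and use standard training, with or without intercept. We assume $\lambda\ge m/\kappa$, which covers a fixed penalty on the average loss. Constants in this section may depend on $\kappa$.

### 5.1 The geometry of the leave-one-out models

Let $X$ be the matrix with rows $u_i$. Put $r_i=\sigma(-u_i\cdot\theta)$, $H=\nabla^2F(\theta)$ and $d=\lfloor c_0n/\ln m\rfloor$, where $c_0=c_0(\kappa)$ is small.

**Lemma 5.** *Suppose that $d\ge1$. With probability at least $1-m^{-2}-4e^{-cn}$, we have $\|X\|\le C\sqrt m$ and*
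$$H\delta_i=-\rho_i\tilde u_i,\qquad r_i\le\rho_i\le C\qquad(i\in[m]),$$
*where any $2d$ of the vectors $\tilde u_i$ form a matrix with singular values in $[c\sqrt n,C\sqrt n]$.*

*Proof.* Apply Fact A to the whole data matrix, and to each of the at most $e^{2c_0n}$ sets of $2d$ points. Except with probability $4e^{-cn}$, we get $\|X\|\le C\sqrt m$, and any $2d$ of the $u_i$ have singular values in $[c\sqrt n,C\sqrt n]$. These constants do not depend on $c_0$ once it is small. The labels only change signs, and the intercept coordinate only changes $C$.

Let $H_i=\nabla^2F_i(\theta_i)$ and $\mu=\sqrt{n\ln m}/m$. For $k\ne i$, the vector $H_i^{-1}u_k$ is independent of point $i$ and has norm at most $\|u_k\|/\lambda$. The subgaussian tail bound gives, except with further probability $m^{-2}$,
$$|u_k^\top H_i^{-1}u_i|\le C\mu\qquad\text{for all }k\ne i.\tag{4}$$

Since $|\varphi'''|\le1$ and $\|X\|^2\le Cm$, all $\vartheta$ and $\Delta$ satisfy
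$$\|\nabla F_i(\vartheta+\Delta)-\nabla F_i(\vartheta)-\nabla^2F_i(\vartheta)\Delta\|\le Cm\|\Delta\|\max_{k\ne i}|u_k\cdot\Delta|.\tag{5}$$
We also have $\nabla F_i(\theta)=r_iu_i$ and $\nabla F_i(\theta_i)=0$. Strong convexity then gives $u_i\cdot\delta_i\le0$ and $\|\delta_i\|\le Cr_i\sqrt n/m$.

First apply (5) at $\theta_i$ with $\Delta=r_iH_i^{-1}u_i$. By (4),
$$\|\nabla F_i(\theta_i+\Delta)-\nabla F_i(\theta)\|\le C\sqrt n\,\mu.$$
Hence $\|\delta_i+\Delta\|\le C\sqrt n\,\mu/m$. For $k\ne i$, it follows that $|u_k\cdot\delta_i|\le C\mu+Cn\mu/m\le C\mu$.

Next apply (5) at $\theta$ with $\Delta=\delta_i$:
$$\|r_iu_i+\nabla^2F_i(\theta)\delta_i\|\le Cr_i\sqrt n\,\mu\le Cr_i\sqrt{\ln m}.$$
Put $\rho_i=r_i-\varphi''(u_i\cdot\theta)\,u_i\cdot\delta_i$, which lies in $[r_i,C]$. Since $H=\nabla^2F_i(\theta)+\varphi''(u_i\cdot\theta)u_iu_i^\top$, we obtain $H\delta_i=-\rho_i\tilde u_i$ with $\|\tilde u_i-u_i\|\le C\sqrt{\ln m}$.

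Any $2d$ of these errors form a matrix of norm at most $C\sqrt{2c_0n}$. For small $c_0$, the singular value bounds carry over from the $u_i$ to the $\tilde u_i$. ∎

### 5.2 Recovering the entire training set

**Theorem 6.** *For every $\kappa\ge1$ and $\epsilon\in(0,1/5]$, there are $c,C>0$ such that the following holds for $n\ge C$ and $n\le m\le e^{cn}$. With probability at least $1-1/m$, an attack that makes at most*
$$mn\Big(\frac mn\ln m\Big)^C$$
*queries*

1. *reveals at least $(1-\epsilon)m$ points, using $\mathrm{poly}(m)$ operations on real numbers, and*
2. *recovers all $m$ points exactly.*

*Proof.* Work on the event of Lemma 5. There $\lambda I\preceq H\preceq C\lambda I$, so (1) holds with $L=C\sqrt n/\lambda$. The vector $w$ is an analytic function of the data and is not identically zero. So almost surely $w\ne0$, and the decision boundary is nonempty. We show that most points are $(d,\gamma)$-independent for a constant $\gamma$.

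Let $s=c\sqrt n$ be the lower bound on singular values in Lemma 5. Call $i$ *bad* if there are a scalar $\beta_i$ and a vector $\alpha^i$, with at most $d$ nonzero entries and $\alpha^i_i=1$, such that
$$\Big\|\sum_k\alpha^i_k\tilde u_k-\beta_iH\theta\Big\|<s/2.$$
This forces $\beta_i\ne0$. Let $j$ be a bad point with the largest $|\beta_j|$. For any bad $i$, the vector $\alpha=\alpha^i-(\beta_i/\beta_j)\alpha^j$ has at most $2d$ nonzero entries and satisfies $\|\sum_k\alpha_k\tilde u_k\|<s$. Thus $\|\alpha\|<1$, which requires $\alpha^j_i\neq0$. So at most $d\le\epsilon m/2$ points are bad.

If $i$ is not bad, then for every $T\subseteq[m]\setminus\{i\}$ with $|T|<d$,
$$\operatorname{dist}\big(\delta_i,\operatorname{span}(\{\theta\}\cup\{\delta_j:j\in T\})\big)\ge\frac{\rho_is}{2\|H\|}\ge c\,r_iL.$$

From $\frac\lambda2\|\theta\|^2\le F(0)=m\ln2$ we get $\|X\theta\|^2\le Cm$. Hence all but $\epsilon m/2$ points have $r_i\ge\sigma(-C/\sqrt\epsilon)$. Altogether, at least $(1-\epsilon)m$ points are $(d,\gamma)$-independent, for some $\gamma=\gamma(\kappa,\epsilon)>0$.

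If the constant in $m\le e^{cn}$ is small enough, then $d\ge80/\gamma^2$. Theorem 2 now gives the first claim and the query bound, since $2em/d\le((m/n)\ln m)^2$ for large $n$. It also supplies $\theta_j$ for at least $4m/5\ge(3m+5)/4$ points.

The features have a joint density, and Theorem 4 holds for all labels and all sets $S$ at once. So the decoder almost surely recovers the remaining points. For small $c$ and large $n$, the failure probabilities sum to at most $1/m$. ∎

### 5.3 The influence of the dataset size

The exponential range in Theorem 6 is the right one.

**Theorem 7.** *There is an absolute constant $C$ with the following property. Let $m\ge e^{Cn}$ points have standard Gaussian features and independent uniform labels. Use standard training with $\lambda=m$ and no intercept. Then any attack, with any number of queries, recovers the training set with probability $o(1)$ as $n\to\infty$.*

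*Proof.* The $u_i$ are independent standard Gaussians. With probability $1-o(1)$:

- $\|X\|^2\le1.2m$, $\|\sum_iu_i\|\le2\sqrt{mn}$ and $\max_i\|u_i\|=O(\sqrt{\ln m})$;
- at least $3m/4$ of the $u_i$ have norm at most $2\sqrt n$;
- every vector of norm $10\sqrt n$ is within $\sqrt n$ of some $u_i$.

For the last property, cover that sphere by $41^n$ balls of radius $\sqrt n/2$ centered on it. Each has Gaussian measure $e^{-O(n)}$, so for large $C$ all of them contain a sample.

Now $\|\theta\|\le\|\nabla F(0)\|/\lambda\le\sqrt{n/m}$, so $r_i=1/2+o(1)$ uniformly in $i$. Let $\bar H_i$ be the average Hessian of $F_i$ on the segment from $\theta$ to $\theta_i$. Then $\bar H_i\delta_i=-r_iu_i$ and $mI\preceq\bar H_i\preceq1.3mI$. The vectors $p_i=-2m\delta_i$ therefore satisfy $\|p_i-u_i\|\le0.3\|u_i\|$.

For every unit vector $a$, some $p_i$ has $a\cdot p_i\ge9\sqrt n-3.3\sqrt n$. So the convex hull of the $p_i$ contains the ball of radius $5\sqrt n$, while $3m/4$ of the $p_i$ have norm at most $2.6\sqrt n$. The set $S$ of indices on the boundary of the hull thus has size at most $m/4$.

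For $i\notin S$ and $y\neq0$, the value $\theta_i\cdot y$ lies strictly between $\min_j\theta_j\cdot y$ and $\max_j\theta_j\cdot y$, so $i$ is not revealed. At $y=0$ all influences vanish. Every answer is therefore a function of $\theta$ and $(x_j,\ell_j,\theta_j)_{j\in S}$. Apply the converse in Theorem 4 to each possible $S$, each labeling and each value of the attacker's random coins. ∎

## 6 Broader Impact

An operator might assess the risk of example-based explanations by counting the records that ever appear in one. Theorem 4 shows that this count can understate the leakage, because influence scores carry information about everyone else. A training set that is much larger than the number of features does not by itself offer protection either.

Our attacks use exact scores and unrestricted queries, and we have not optimized their constants. They show what the interface discloses in principle, and we have not tested them on deployed systems.

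## 7 Related Work and Conclusions

The query model and the idea of subspace reduction are due to Shokri, Strobel and Zick (2021). They also gave examples in which every point can be revealed, and a heuristic without guarantees for $m\gg n$. We are not aware of a later improvement of their theorem. Oksuz, Halimi and Ayday (2026) survey attacks through explanations.

On the decision boundary, an explanation acts like a linear optimization oracle for the polytope with vertices among $\pm\delta_i$. Bhattacharyya, Kannan and Kumar (2023) showed that nonadaptive random queries approximate the vertices of a polytope when each is at relative distance $\gamma$ from the hull of the others. In our notation, they use $(mn)^{\mathrm{poly}(1/\gamma)}$ queries. This is the closest predecessor of Theorem 2. Under our separation condition, adaptivity reduces the base to $O(m/d)$, with an exponent of optimal order.

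The walk comes from the discrepancy algorithm of Lovett and Meka (2015), and condition (1) is one side of the restricted isometry property of Candès and Tao (2005). The Newton step in Lemma 5 is a standard leave-one-out technique (El Karoui et al. 2013).

Stationarity conditions have been used for reconstruction before. Balle, Cherubin and Hayes (2022) recover one missing point of a generalized linear model when all others are known. Haim et al. (2022) and Shen et al. (2026) treat neural networks. Cohen et al. (2026) show, for certain tasks, that retraining after deletions exposes undeleted records. Theorem 4 recovers a constant fraction of the dataset from leave-one-out models that the attacker cannot choose. Its passage from local to global uniqueness through one extra generic condition has an analogue in tensor decomposition (Massarenti and Mella 2024).

In our random model, complete reconstruction remains possible for training sets of size exponential in the number of features. Three questions remain open: whether the last $\epsilon m$ points can be found in polynomial time, what the exact threshold in Theorem 4 is with an intercept, and how much survives when influence scores are rounded or withheld.
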